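\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Counting Proof of Asymptotic Correctness for Recognition
with High Predictive Value Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof of Asymptotic Correctness}
\institute{}
\maketitle

\begin{abstract}
We revisit the theorem of Luan, Yang, Ferm\"uller and Baras that fusing
two-threshold attribute classifiers eventually identifies the correct object,
provided their predictive values are high enough. We give a short proof based
on two observations. First, a classifier has only three possible outputs, so by
counting, the score of the true object after $N$ outputs is eventually at least
$4^{-N}$ times its prior. Second, the detections of a single attribute push the
score of any other object down to $5^{-N}$ times its prior. The proof never
estimates how many mistakes the classifiers make. It gives almost sure
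convergence, and it shows that no requirement on the negative predictive values
is needed.
\end{abstract}

\section{Introduction}

An agent that can view an object many times can afford to ignore doubtful
measurements. Luan, Yang, Ferm\"uller and Baras \cite{LYFB} build a recognition
system on this idea. Each attribute classifier answers ``positive'',
``negative'' or ``uncertain''. The definite answers obtained under reliable
viewing conditions are fused by maximum a posteriori (MAP) estimation. The main
theorem \cite[Theorem~2]{LYFB} says that this estimate converges to the true
object when the positive and negative predictive values (PPV and NPV) are high
enough.

Two issues stand in the way of a proof. First, the discarded answers carry
information, so the fused score is not the true posterior, and it can converge
to the wrong object (Section~\ref{sec:example}). Second, raising a predictive
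value makes mistakes rarer, but it also makes the cost of each mistake grow
without bound.

The proof in \cite{LYFB} balances the number of mistakes against their cost.
It passes to a worst case of two objects with complementary attributes and
expands the ratio of their scores. It bounds three families of counts (true
positives, false positives and false negatives) using a slack parameter, and
substitutes these bounds with the help of the requirements of an earlier
theorem. Finally it bounds the error rates and lets the predictive values tend
to one.

The intuition here is that this balance need not be computed. The score of the
true object, divided by its prior, is at least the product of the probabilities
of the output sequences that the classifiers produced. A classifier has only
$3^n$ sequences of length $n$, so it will hardly ever produce one of probability
below $4^{-n}$. This accounts for all mistakes at once, however frequent or
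costly they are. To dismiss any other object, it is then enough to watch one
attribute that it lacks.

This note makes three contributions: 1) It proves the theorem directly for any
number of objects, with no worst-case reduction, no expansion of a score ratio,
no estimate of error counts and no limit in the predictive values. 2) The same
proof removes the NPV hypothesis. 3) It yields an explicit PPV requirement and
an exponential bound on the error probability.

\section{Related Work}

The closest work is \cite{LYFB}, which contains the only earlier proof of the
theorem that we know of. The model and the estimator come from there. So do two
ingredients that we keep: bounding an output rate by Bayes' rule
\cite[Eqs.~(12),~(13)]{LYFB}, and using the detection rate to guarantee many
positive answers. We derive both below and assume no result of \cite{LYFB}.

When the full output distributions enter the likelihood, the correctness of MAP
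fusion is classical. For example, Traganitis et al.\ \cite{TPG} bound its error
exponentially in the number of classifiers. For an incorrect likelihood, Berk
\cite{Berk} shows that the posterior concentrates on the hypotheses with the
largest expected log-likelihood. In the present setting one would still have to
show that the true object is the only such hypothesis, which is the substance
of the theorem.

Our counting step is a standard device of source coding, familiar from the
study of typical sequences \cite[Chapter~3]{CT}. It is also the special case,
with a uniform competing distribution, of the inequality known as Barron's lemma
or the no-hypercompression inequality \cite{Grunwald}. What we add is its use
in place of the error analysis of \cite{LYFB}.

\section{Assumptions and Formulation}

We first recall the model. Section~\ref{sec:inference} defines the estimator,
Section~\ref{sec:req} states how high the predictive values have to be, and
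Section~\ref{sec:asymp} proves the theorem.

There are finitely many objects $o_j$, at least two, with priors $\pi_j>0$.
Object $o_j$ has attributes $f_{1j},\dots,f_{Mj}\in\{0,1\}$. We write $O$ for
the unknown object and $F_i$ for its $i$-th attribute, and put
\[
 w_i=P(F_i=1),\qquad c=\min_i\,\min(w_i,1-w_i).
\]
An attribute on which all objects agree does not affect the estimate and can be
deleted, so we take $c>0$.

Observation $k$ consists of a viewing condition $E^k$, independent of $O$, and
outputs $Z_i^k\in\{0,1,u\}$, where $u$ means ``uncertain''. The law of $Z_i^k$
given $(O,E^k)$ depends only on $(F_i,E^k)$. Classifier $i$ has a reliable
region $R_i$, and we call its output \emph{reliable} when $E^k\in R_i$.

The sampling assumption is stated informally in \cite{LYFB}. We take it to mean
that, given $O$, the observations are independent and identically distributed
(i.i.d.), and that $P(E^k\in R_i)$ is positive and the same for every $i$.
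Weaker readings are covered after the proof. Given $F_i=f$, the successive
reliable outputs of classifier $i$ are then i.i.d.\ with law
\[
 \theta_i(z\mid f)=P(Z_i=z\mid F_i=f,\ E\in R_i).
\]
Let $n_i$ be their number in the first $K$ observations, and let
$N=n_1+\dots+n_M$. By the strong law of large numbers, almost surely
\begin{equation}\label{eq:share}
 N\to\infty\quad\text{and}\quad n_i/N\to 1/M\qquad(K\to\infty).
\end{equation}
The detection rate of classifier $i$ is $d_i=\theta_i(1\mid1)$. Its PPV and NPV
are
\[
 p_i^+=P(F_i=1\mid Z_i=1,E\in R_i),\quad
 p_i^-=P(F_i=0\mid Z_i=0,E\in R_i).
\]
If the reliable output $0$ has probability zero, $p_i^-$ may be any number in
$[0,1]$.

\subsection{Inference}\label{sec:inference}

A reliable output $z$ of classifier $i$ gives the attribute value $f$ the
following weight:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 \phi_i(z,f)\ & z=1 & z=0 & z=u\\ \hline
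 f=1 & p_i^+/w_i & \quad(1-p_i^-)/w_i\quad & 1\\
 f=0 & \quad(1-p_i^+)/(1-w_i)\quad & p_i^-/(1-w_i) & 1
\end{array}
\]
After $K$ observations the score of object $o_t$ is its prior times a product
of $N$ weights,
\begin{equation}\label{eq:score}
 S_t=\pi_t\prod_{i=1}^M\ \prod_{k\le K:\,E^k\in R_i}\phi_i(Z_i^k,f_{it}).
\end{equation}
Up to a factor common to all objects, this is \cite[Eq.~(6)]{LYFB}. The MAP
estimate $\mathbb A$ is the set of objects with the largest score.

\subsection{System Requirement for the Predictive Value}\label{sec:req}

Let $A>0$ be a strict lower bound on the detection rates. Our only requirement
is
\begin{equation}\label{eq:req}
 p_i^+\ \ge\ 1-(c/5)^{M/A}\qquad(i=1,\dots,M).
\end{equation}
The right side is less than $1$ and depends only on $A$, $M$ and the attribute
priors. Hence \eqref{eq:req} holds whenever the predictive values are high
enough, and the theorem below contains \cite[Theorem~2]{LYFB}.

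\subsection{Asymptotic Correctness of the MAP Estimation}\label{sec:asymp}

\begin{theorem}\label{thm:main}
Suppose that $d_i>A>0$ for all $i$, that no object's set of positive attributes
is contained in that of another object, and that \eqref{eq:req} holds. If the
true object is $o_j$, then almost surely $\mathbb A=\{o_j\}$ for all
sufficiently large $K$.
\end{theorem}

\begin{proof}
\emph{The true object.} For $z\in\{0,1\}$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
 \theta_i(z\mid f)=P(Z_i=z\mid E\in R_i)\,\phi_i(z,f)\le\phi_i(z,f),
\end{equation}
and also $\theta_i(u\mid f)\le1=\phi_i(u,f)$. The first $n$ reliable outputs of
classifier $i$ form a word $z_1\cdots z_n$, and so the probability of any given
word is at most its weight $\prod_m\phi_i(z_m,f_{ij})$. There are $3^n$ words.
Therefore the observed word has weight below $4^{-n}$ with probability at most
$(3/4)^n$. These probabilities are summable, so by the Borel--Cantelli lemma
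this almost surely happens for only finitely many $n$. Taking $n=n_i$ and
multiplying over $i$, we have for all large $K$
\begin{equation}\label{eq:true}
 S_j\ \ge\ \pi_j\,4^{-N}.
\end{equation}

\emph{Any other object $o_g$.} Choose $i$ with $f_{ij}=1$ and $f_{ig}=0$. By the
strong law and \eqref{eq:share}, the number of reliable outputs $1$ of
classifier $i$, divided by $N$, tends almost surely to $d_i/M>A/M$. Each of
these outputs contributes a weight of at most $(1-p_i^+)/c$ to $S_g$, and every
other weight is at most $1/c$. By \eqref{eq:req}, for all large $K$,
\begin{equation}\label{eq:false}
 S_g\ \le\ \pi_g\,c^{-N}(1-p_i^+)^{AN/M}\ \le\ \pi_g\,5^{-N}.
\end{equation}
There are finitely many objects and $N\to\infty$, so \eqref{eq:true} and
\eqref{eq:false} prove the theorem. \qed
\end{proof}

The proof also gives rates. The normalized score $S_j/\sum_tS_t$ is eventually
at least $1-(4/5)^N/\pi_j$. For a finite-sample bound, suppose that the first
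$n$ reliable outputs of each classifier are fused, where
$(5/4)^{Mn}\ge1/\pi_j$. Hoeffding's inequality \cite{Hoeffding} says that a
binomial variable with parameters $(n,d)$ is at most $n(d-\delta)$ with
probability at most $e^{-2n\delta^2}$, for $\delta>0$. Using it in place of the
strong law gives
\[
 P(\mathbb A\ne\{o_j\}\mid O=o_j)\ \le\
 M(3/4)^n+\sum_{i:\,f_{ij}=1}e^{-2n(d_i-A)^2}.
\]

The sampling assumption can be relaxed in two ways. First, as remarked in
\cite{LYFB}, the reliable regions need not be equally likely. If
$n_i/N\to\gamma_i>0$, replace $1/M$ by $\gamma_i$ in \eqref{eq:req} and in the
proof. Second, independence can be dropped if the reliable outputs stay in the
support of $\theta(z)=\theta_i(z\mid f_{ij})$ and have limiting frequencies
$\theta(z)$. The $n$-th root of the observed word's weight then tends to
$\prod_z\phi_i(z,f_{ij})^{\theta(z)}\ge\prod_z\theta(z)^{\theta(z)}\ge1/3$,
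where the products run over the support and the last step is the weighted
AM--GM inequality for the numbers $1/\theta(z)$. This gives \eqref{eq:true},
and the argument for \eqref{eq:false} is unchanged.

\section{Discussion of the Requirement}

The proof of the theorem is complete, and nothing in this section is needed for
it. We show 1) that any requirement on the predictive values must depend on $A$,
and 2) that a milder constant is available when the NPV is high as well.

\subsection{Dependence on the Detection Rate}\label{sec:example}

Fix any $p\in(1/2,1)$ and put $r=(1-p)/p<1$. Take two equally likely objects
$o_1,o_2$ with attribute vectors $(1,0)$ and $(0,1)$, and let all outputs be
reliable. Set
\[
 d_1=r/8,\qquad d_2=1/2,\qquad \theta_i(0\mid0)=r/8,
\]
\[
 \theta_i(1\mid0)=r\,d_i,\qquad \theta_i(0\mid1)=r^2/8,
\]
and give the remaining probability to $u$. All four predictive values equal
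$1/(1+r)=p$, so each definite output multiplies $S_1/S_2$ by $1/r$ or by $r$.
If $o_1$ is the true object, outputs in its favor arrive at the rate $r/4$ per
observation, and outputs against it at the larger rate $r/2+r^2/8$. Hence
$S_1/S_2\to0$ almost surely. No fixed predictive value below $1$ is therefore
enough for all detection rates.

\subsection{Size of the Constant}

The constant in \eqref{eq:req} was chosen to keep the proof short, and it asks
for $1-p_i^+$ to be exponentially small in $M/A$. No constant is stated in
\cite[Theorem~2]{LYFB}. For readers who want a better one, we record what the
expected log-likelihood approach of \cite{Berk} gives when combined with the
usual Hellinger lower bound on relative entropy.

\begin{proposition}
Theorem~\ref{thm:main} remains true if \eqref{eq:req} is replaced by
$p_i^+,p_i^-\ge1-c\varepsilon$ for all $i$, where $\varepsilon=(A/(2M))^2$.
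\end{proposition}

\begin{proof}
By \eqref{eq:bayes}, $S_j>0$ almost surely, and the error rates
$\theta_i(1\mid0)$ and $\theta_i(0\mid1)$ are at most $\varepsilon$. Fix
$g\ne j$. Consider the at most $2M$ pairs $(i,z)$ with $f_{ij}\ne f_{ig}$,
$z\in\{0,1\}$ and $a=\theta_i(z\mid f_{ij})>0$, and put
$b=\theta_i(z\mid f_{ig})$. One of $a,b$ is an error rate, so
$ab\le\varepsilon$. For at least one pair, $a=d_i>A$.

If some pair has $b=0$, then its weight $\phi_i(z,f_{ig})$ is zero, and $S_g$
is eventually zero almost surely. Otherwise, by \eqref{eq:bayes}, each
occurrence of $(i,z)$ multiplies $S_j/S_g$ by $a/b$. The strong law and the
inequality $\ln x\le x-1$ at $x=\sqrt{b/a}$ give, almost surely,
\[
 \frac MN\ln\frac{S_j}{S_g}\ \longrightarrow\ \sum a\ln\frac ab
 \ \ge\ 2\sum\bigl(a-\sqrt{ab}\bigr)\ >\ 2\bigl(A-2M\sqrt\varepsilon\bigr)=0.
\]
In both cases $S_j>S_g$ for all large $K$. \qed
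\end{proof}

Both requirements are only sufficient conditions. Neither is mild enough to
certify the setting used in the experiments of \cite{LYFB}, where predictive
values exceed $0.96$ and detection rates exceed $0.09$.

\section{Conclusions}

We have derived the asymptotic correctness theorem of Luan et al.\ from a
comparison of $4^{-N}$ with $5^{-N}$. The lower bound for the true object uses
only Bayes' rule and the number of possible outputs, and it holds for
classifiers of any quality. The hypotheses on attributes, detection rates and
PPV enter only in the upper bound for the other objects, and the NPV hypothesis
is not used. Determining the weakest requirement on the predictive values, as a
function of $A$, $M$ and the priors, is left for future work.

\end{document}
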